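# Subspace matching with few known correspondences: uniqueness thresholds for Gaussian point clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching a point cloud to an unsorted linear image of itself is a basic step in recognition and in regression with shuffled data. For $N$ generic points of dimension $r$ and a noiseless image of dimension $k$, Marques, Stošić and Costeira showed that the doubly stochastic relaxation has a unique solution once $r-k+1$ correspondences are known. We prove that for Gaussian points in high dimension the same relaxation needs far fewer. If $N\ge 2r$ and $k\ge\log^{11}N$, then $O((r/k)\log(N/k))$ correspondences suffice with high probability. If also $k=o(r)$, $r=o(N)$ and $k\le N^{1-\delta}$, there is a sharp threshold at $2(r/k)\log(N/k)$. When $k$ and $N-r$ are proportional to $N$, a constant number suffices, and none is needed if in addition $(r-k)/N$ is small enough.

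## 1. Introduction

Many visual models say that the coordinates of an image, listed in the right order, lie in a known subspace. Finding that order is a search over permutations. Replacing permutations by doubly stochastic matrices gives a linear program, but may create false solutions.

Marques, Stošić and Costeira [13] showed that known correspondences, which we call *seeds*, remove the false solutions. Their theorem requires $r-k+1$ seeds, generic data and $N\ge r+k$. This is cheap for a camera that maps three dimensions to two. For high-dimensional features it is expensive, since each seed must be supplied or guessed among $N$ candidates.

In this article we show that this count is far from what typical high-dimensional data require. For noiseless Gaussian data with $k(N-r)\ge N\log^{10}N$, we prove that about

$$\frac{2\log\frac{N^2}{k(N-r)}+O(1)}{\log\left(1+\frac{k(N-r)}{N(r-k)}\right)}$$

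seeds suffice with high probability. For $N=2r=4k$ this is an absolute constant, whereas [13] asks for $N/4+1$. We prove a matching lower bound, including the factor 2, in the range stated in the abstract. A small failure probability is unavoidable: uniqueness for *almost every* cloud takes exactly $r-k$ seeds.

### 1.1. Related work

The closest result is [13], and we know of no later reduction of its seed count for this relaxation. The combinatorial problem has since been studied as unlabeled sensing, with identifiability conditions given in [20]. The efficient estimators of [19, 21] assume that many points are already in place. Lattice reduction solves the noiseless Gaussian problem without seeds [9], and tree counts solve the noisy problem with an unknown rotation at sufficiently high constant correlation [17]. Low-degree evidence of hardness for large $r/k$ is given in [11].

Doubly stochastic relaxations have been analysed for graph matching [6, 14] and for recovering a permutation from independent Gaussian measurements of its entries [2]. Our equations are different. They are homogeneous, have a tensor product structure, and depend on the permutation sought.

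Our proofs borrow several ideas. Thresholding Gaussian likelihood ratios, with mutual information as the governing quantity, comes from database alignment [3]. Correcting a dual certificate with fresh batches of randomness is the golfing scheme of Gross [8]. Repeated truncation by means of an uncertainty principle is due to Lyubarskii and Vershynin [12]. Thresholds of the form $2\log(N/k)$ are familiar from randomly projected polytopes [5].

In short, other algorithms can already match in some of our regimes. Our contribution is to show how few seeds make the convex feasible set of [13] a single point.

## 2. Problem formulation

Let $1\le k\le r<N$. The rows of $S\in\mathbb R^{N\times r}$ are the model points, $A\in\mathbb R^{r\times k}$ is a fixed unknown matrix of rank $k$, and we observe the rows of $C=SA$ in an unknown order. The matches of $m$ model points, chosen independently of the data, are given. After relabelling, the true permutation is the identity and the seeds are the first $m$ points. Put

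$$n=N-m,\qquad p=N-r,\qquad \mathcal S=\operatorname{range}S,\qquad \mathcal C=\operatorname{range}C .$$

The relaxation of [13] asks for a doubly stochastic $n\times n$ matrix $M$ such that

$$\operatorname{range}\left(\begin{bmatrix}I_m&0\\0&M\end{bmatrix}C\right)\subset\mathcal S. \tag{1}$$

These are $kp$ linear equations. We call the relaxation **exact** if $M=I$ is its only solution. Adding seeds preserves exactness.

Throughout, $S$ has independent standard Gaussian entries, and the sample mean is not subtracted. Any nonsingular covariance of the points can be absorbed into $A$. The pair $\mathcal C\subset\mathcal S$ is thus uniformly distributed among nested subspaces of dimensions $k$ and $r$. The parameters may depend on $N$, and "with high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## 3. A unique solution from few correspondences

### 3.1. Conditions for uniqueness

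We first settle what can hold with probability one.

**Proposition 1.** *Let $1\le k\le r<N$. The relaxation is exact for almost every $S$ if and only if $m\ge r-k$.*

The sufficiency refines the argument of [13], where the saving of one seed is announced without proof. Our main result goes below this count.

**Theorem 1.** *For every $\varepsilon>0$ there is $K_\varepsilon>0$ with the following property. If $k<r$, $kp\ge N\log^{10}N$ and*

$$(m+1)\log\left(1+\frac{kp}{N(r-k)}\right)\ \ge\ (2+\varepsilon)\log\frac{N^2}{kp}+K_\varepsilon, \tag{2}$$

*then the relaxation is exact w.h.p.*

Intuitively, the spaces $\mathcal S^\perp$ and $\mathcal C$ are orthogonal, but become correlated when the seeds are deleted and the remaining rows are centred. The left side of (2) estimates from below twice the resulting mutual information $h$. This information rules out all but about $N^2e^{-h}$ false pairs, and the $kp$ equations eliminate the survivors when these are fewer than about $kp$.

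### 3.2. A matching lower bound

**Theorem 2.** *Fix $\varepsilon,\delta\in(0,1)$. If $\log^2N\le k\le N^{1-\delta}$, $k=o(r)$ and*

$$m\le(2-\varepsilon)\,\frac rk\log\frac Nk,$$

*then w.h.p. the relaxation is not exact.*

All proofs are in the appendix.

## 4. Examples

Substitution in (2) gives the following seed counts, each valid w.h.p. Here $k<r$, and $\delta>0$ is fixed. Sharpness in the second row follows from Theorem 2.

| Regime | Seeds that suffice |
|---|---|
| $N\ge2r$, $k\ge\log^{11}N$ | $O((r/k)\log(N/k))$ |
| $k=o(r)$, $r=o(N)$, $\log^{11}N\le k\le N^{1-\delta}$ | $(2+o(1))(r/k)\log(N/k)$, which is sharp |
| $k\ge\delta N$, $N-r\ge\delta N$ | a constant depending on $\delta$ |
| as in the previous row, with $r-k\le c(\delta)N$ for a small $c(\delta)>0$ | none |

For instance, if $r=N^{0.5}$ and $k=N^{0.4}$, the threshold is asymptotic to $1.2\,N^{0.1}\log N$, while $r-k+1$ is asymptotic to $N^{0.5}$. In the third row, enumerating the possible images of the seeds takes polynomially many linear programs.

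## 5. Conclusions and future work

For high-dimensional Gaussian clouds with $N\ge2r$, the number of seeds needed is at most of order $r/k$, up to a logarithm, in place of the difference $r-k$. We have not proved that (2) is sharp outside the second row of the table. Noise and outliers are not treated. In fixed dimensions, such as 3D–2D matching, only Proposition 1 applies.

## 6. Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{L^q}$ for moment norms. The orthogonal projector onto $E$ is $P_E$, and $J=\mathbf 1\mathbf 1^T$. The matrix $X_c$ is $X$ with its mean row subtracted. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_\varepsilon$ a constant depending on $\varepsilon$. In asymptotic statements $N$ is large.

### 6.1. Classical results

**(F1)** [4] For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$.

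**(F2)** [15, Ch. 5; 1] For Haar measure on $SO(\nu)$ with the Frobenius metric, smooth $F$ and $q\ge2$,
$$\|F-\mathbb EF\|_{L^q}\lesssim\sqrt{q/\nu}\;\big\||\nabla F|\big\|_{L^q}.$$
A 1-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-c\nu s^2}$.

**(F3)** [16, 7] For a uniform $d$-dimensional subspace of $\mathbb R^\nu$ and $j\le d<\nu$, a principal $j\times j$ minor of its projector is distributed as a product of independent $\mathrm{Beta}(\frac{d-i}2,\frac{\nu-d}2)$ variables, $0\le i<j$. For Haar orthogonal $O$ and $j\le D\le\nu-j$, a $j\times D$ block of $\sqrt\nu\,O$ has density
$$(\pi\nu)^{-jD/2}\prod_{i=0}^{j-1}\frac{\Gamma(\frac{\nu-i}2)}{\Gamma(\frac{\nu-D-i}2)}\ \det(I-ZZ^T/\nu)^{(\nu-D-j-1)/2}\quad\text{on } ZZ^T\prec\nu I.$$

**(F4)** [10] If $g\sim\mathcal N(0,\Sigma)$, then $\big||g|^2-\operatorname{tr}\Sigma\big|\le2\|\Sigma\|\sqrt s+2\|\Sigma\|_{op}s$, except with probability $2e^{-s}$.

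**(F5)** [18] A sum of independent centred vectors of norm at most $b$ and total variance at most $v$ has norm above $s$ with probability at most $2\exp(-s^2/(2v+2bs/3))$.

### 6.2. Proof of Proposition 1

Let $S_1$ be the seed rows of $S$, let $S_2$ be the other rows, and put $X=S_2A$.

Suppose $m=r-k$ and $M$ solves (1). As in [13], $M$ is, up to relabelling, a direct sum of irreducible blocks. By the Perron–Frobenius theorem, the kernels of $M-I$ and $M^T-I$ both consist of the vectors constant on blocks. Hence $\operatorname{range}(M-I)$ consists of the vectors with zero sum on each block. Let $d$ be its dimension.

There are finitely many partitions into blocks, so almost surely $\operatorname{rank}(M-I)X=\min(d,k)$ for all $M$. The columns of $(M-I)X$, padded with zeros, are vectors of $\mathcal S$ that vanish on the seeds and have sum zero. Such vectors almost surely form a space of dimension $r-m-1=k-1$. Thus $d<k$, and these columns span $\operatorname{range}(M-I)$. If $M\ne I$, it follows that $\mathcal S$ contains some $e_i-e_j$ with $i\neq j$. This has probability zero, since $r<N$.

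Now suppose $m<r-k$. Let $\bar s$ be the mean row of $S_2$, let $\Pi_0$ project $\mathbb R^r$ onto the span of $\bar s$ and the rows of $S_1$, and put $G=S_2\Pi_0A$. The matrices $X$ and $G$ have the same mean row, and $S_1\Pi_0A=S_1A$. Therefore

$$\text{every doubly stochastic } M \text{ with } MX_c=G_c \text{ solves (1)}, \tag{3}$$

because the matrix in (1) then equals $S\Pi_0A$.

As $m+1\le r-k$, we can choose $S$ so that $\bar s$ and the seed rows are linearly independent and annihilated by $A$, while $X_c$ has rank $k$. Then $G=0$. On an open neighbourhood of this $S$, the matrix $M=J/n+G_c(X_c^TX_c)^{-1}X_c^T$ has positive entries. It is doubly stochastic and satisfies $MX_c=G_c$, so the relaxation is not exact there. ∎

### 6.3. A general theorem, and proof of Theorem 1

Let $H=\mathbf 1^\perp\subset\mathbb R^n$. For subspaces $\mathcal U,\mathcal X\subset H$ with trivial intersection, let $1>c_1\ge c_2\ge\cdots$ be the cosines of their principal angles, and put
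$$h=-\tfrac12\sum_s\log(1-c_s^2).$$

**Theorem 3.** *For every $\varepsilon\in(0,1/3)$ there is $K$ with the following property. Let $\mathcal U,\mathcal X$, of dimensions $p,k$, be obtained by applying one uniform orthogonal map of $H$ to two fixed subspaces with trivial intersection and $o(n)$ nonzero principal cosines. Suppose*
$$kp\ge n\log^{10}n,\qquad h\ge(1+10\varepsilon)\log\frac{n^2}{kp}+K.$$
*Then w.h.p. $M=I$ is the only doubly stochastic matrix with $P_{\mathcal U}(M-I)P_{\mathcal X}=0$.*

**Proof of Theorem 1.** We may take $m$ to be the least nonnegative integer satisfying (2). By Proposition 1 we may assume $m+1\le r-k$. Put $\Theta=N^2/(kp)\le N/\log^{10}N$. Since $kp/(N(r-k))\ge1/\Theta$, we have $m\lesssim_\varepsilon\Theta\log\Theta=o(N)$.

Let $F_0=\operatorname{span}(e_1,\dots,e_m,\mathbf 1)\subset\mathbb R^N$, and identify $F_0^\perp$ with $H$. Let $\mathcal U$ and $\mathcal X$ be the projections of $\mathcal S^\perp$ and $\mathcal C$ onto $H$. Since $M-I$ has zero row and column sums, (1) is equivalent to $P_{\mathcal U}(M-I)P_{\mathcal X}=0$.

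As $p+k+m+1\le N$, the projection is almost surely injective on $\mathcal S^\perp\oplus\mathcal C$. For $u\in\mathcal S^\perp$ and $x\in\mathcal C$, the projections have inner product $-u^TP_{F_0}x$, so at most $m+1$ cosines are nonzero. The law of $(\mathcal U,\mathcal X)$ is invariant under orthogonal maps of $H$. It remains to estimate $h$.

Let $\Delta(E)$ be the determinant of the compression of $P_E$ to $F_0$. The projection onto $H$ of an orthonormal basis of $E$ has Gram determinant $\Delta(E^\perp)$. The product $\prod_s(1-c_s^2)$ is the joint Gram determinant of bases of $\mathcal U$ and $\mathcal X$, divided by their separate Gram determinants. Hence
$$e^{-2h}=\frac{\Delta(\mathcal S\cap\mathcal C^\perp)}{\Delta(\mathcal S)\,\Delta(\mathcal C^\perp)}.$$
The three subspaces are uniform, of dimensions $d=r-k$, $r$ and $N-k$. For $0\le i\le m$ put
$$z_i=\frac{kp}{(r-k-i)(N-i)},\qquad v_i=\frac1{r-k-i}-\frac1{N-i}.$$

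The logarithm of a $\mathrm{Beta}(a,b)$ variable has mean $\psi(a)-\psi(a+b)$ and variance $\psi'(a)-\psi'(a+b)$, where $\psi$ is the digamma function. Both $\psi'(x)-1/x$ and $\psi''(x)$ are $O(x^{-2})$ for $x\ge1/2$. By (F3), each $\log\Delta$ therefore has mean $\sum_i\log\frac{d-i}{N-i}+O(\sum_i v_i)$ and variance $O(\sum_i v_i)$. Since
$$\frac{(r-i)(N-k-i)}{(r-k-i)(N-i)}=1+z_i,$$
the variable $2h$ has mean $\sum_i\log(1+z_i)+O(\sum_i v_i)$ and variance $O(\sum_i v_i)$.

Let $k_0=\min(k,p)\ge\log^{10}N$. Then $v_i\le\min(1,2z_i/k_0)\le2\log(1+z_i)/\log k_0$. Chebyshev's inequality gives, w.h.p.,
$$2h\ge(1-o(1))\sum_i\log(1+z_i)\ge(1-o(1))(m+1)\log(1+z_0).$$
An independent uniform orthogonal map of $H$ does not change the law of the pair. Condition on the pair before this map, and apply Theorem 3 with a smaller $\varepsilon$, taking $K_\varepsilon$ large. ∎

### 6.4. Three lemmas

Call $E\subset\mathbb R^n$ *flat* if $|v_T|\le|v|/40$ for every $v\in E$ and every set $T$ of at most $\delta_0n$ coordinates. Here $\delta_0\le10^{-4}$ is the absolute constant of the next lemma.

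**Lemma 1.** *If $\delta_0$ is small enough, the span of $\mathbf 1$ and a uniform subspace of $H$ of dimension at most $\delta_0n$ is flat w.h.p.*

*Proof.* Represent the subspace as $\operatorname{range}\Gamma_c$, with $\Gamma$ standard Gaussian. By (F1), w.h.p. the least singular value of $\Gamma_c$ is at least $\sqrt n/2$. By (F1) and a union bound, every submatrix of $\Gamma$ with at most $\delta_0n$ rows has operator norm $\lesssim\sqrt{n\delta_0\log(1/\delta_0)}$. Centring adds $O(\sqrt{\delta_0n})$. Finally, $|\mathbf 1_T|\le\sqrt{\delta_0}\,|\mathbf 1|$, and $\mathbf 1$ is orthogonal to the subspace. ∎

**Lemma 2.** *Fix $j$, and let the columns of $Y$ be a uniform orthonormal system of $D=o(n)$ vectors in $H$. Any $j$ rows of $\sqrt{n-1}\,Y$ have joint density at most $1+o(1)$ times the standard Gaussian density.*

*Proof.* Adding columns, assume $D\ge j$. Put $\nu=n-1$ and $\varphi(y)=\frac{\nu-y}2\log(1-y/\nu)+\frac y2$. The ratio of the density in (F3) to the Gaussian density is largest when all eigenvalues of $ZZ^T$ equal $D+j+1$. By Stirling's formula its logarithm is then
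$$\sum_{i=0}^{j-1}\big[\varphi(i)+\varphi(D+j+1)-\varphi(D+i)\big]+o(1).$$
This is $o(1)$, since $\varphi(0)=0$ and $\varphi'(y)=o(1)$ for $y=o(n)$. Our rows are distributed as $(I_j-J/n)^{1/2}Z$. This contraction costs at most a further factor $(1-j/n)^{-D/2}=1+o(1)$. ∎

For $L=M-I$ with $M$ doubly stochastic, put $w_i=-L_{ii}$ and $w=\sum_iw_i$. The off-diagonal entries of $L$ are nonnegative, and they sum to $w_i$ both in row $i$ and in column $i$. The next lemma is the main step.

**Lemma 3.** *There is an absolute constant $K_1$ such that the following holds for large $n$. Let $E$ be flat, of dimension at most $2\delta_0n$. Let $a,b\le\delta_0n$, put $\vartheta=n^2/(ab)$, and suppose $ab\ge K_1n\log^4\vartheta$. Let $U,X$ be a uniform pair of mutually orthogonal subspaces of $E^\perp$, of dimensions $b,a$. Fix an $n\times n$ matrix $V$ of trace zero.*

*With probability at least $1-1/n$, there is $V'$ of trace zero with $\|V'\|\le\|V\|/2$ such that*
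$$\langle V,L\rangle\le\langle V',L\rangle+K_1\log^2\vartheta\,\frac{\|V\|}{\sqrt{ab}}\,w$$
*for every $L$ as above with $P_ULP_X=0$.*

*Proof.* Put $\Pi=P_{E^\perp}$, $\nu=\dim E^\perp$, $\tilde V=\Pi V\Pi$, and
$$D=\kappa P_U\tilde VP_X,\qquad \kappa=\frac{\nu(\nu-1)(\nu+2)}{(\nu+1)ab}\le\vartheta .$$
Then $\langle D,L\rangle=0$ and $\operatorname{tr}D=0$.

*Step 1: the mean.* A uniform orthonormal pair $u,x$ in $\mathbb R^\nu$ satisfies
$$\mathbb E[u_iu_jx_sx_t]=\frac{(\nu+1)\delta_{ij}\delta_{st}-\delta_{is}\delta_{jt}-\delta_{it}\delta_{js}}{\nu(\nu-1)(\nu+2)}.$$
Indeed, invariance gives the form, and $|u|=|x|=1$ and $u^Tx=0$ give the coefficients. With $Z=D-\mathbb ED$ we obtain
$$V-D=P_EV+\Pi VP_E+R_0-Z,\qquad R_0=\frac{\tilde V^T+(\operatorname{tr}\tilde V)\Pi}{\nu+1}. \tag{4}$$
Since $|\operatorname{tr}\tilde V|=|\operatorname{tr}P_EV|\le\sqrt{\dim E}\,\|V\|$, we have $\|R_0\|\le\|V\|/40$.

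*Step 2: the entries of $Z$.* We claim that, for $q\ge2$,
$$\|Z_{ij}\|_{L^q}\le K_2q^2\sigma_{ij},\qquad \sigma_{ij}=\frac{\|V\|}{\sqrt{ab}}+\frac{|\tilde V^Te_i|}{\sqrt a}+\frac{|\tilde Ve_j|}{\sqrt b}, \tag{5}$$
with $K_2$ absolute. Let $f=\Pi e_i$ and $g=\Pi e_j$. Regard $F=f^TP_U\tilde VP_Xg$ as a function of the rotation in $SO(\nu)$ that positions $(U,X)$. Along a skew-symmetric matrix $\Omega$, a projector $P$ has derivative $\Omega P-P\Omega$. Hence
$$|\nabla F|\le|P_U\tilde VP_Xg|+|P_Uf|\,|\tilde VP_Xg|+|P_X\tilde V^TP_Uf|+|P_Xg|\,|\tilde V^TP_Uf|.$$

Given $X$, the space $U$ is uniform in a space of dimension at least $n/2$. So the first two terms have $L^q$ norm $\lesssim\sqrt{qb/n}\,\big\||\tilde VP_Xg|\big\|_{L^q}$. Next,
$$P_Xg=\tau g+\sqrt{\tau(1-\tau)}\,|g|\,\xi,$$
where $\tau\sim\mathrm{Beta}(\frac a2,\frac{\nu-a}2)$ and $\xi$ is an independent uniform unit vector of $E^\perp\cap g^\perp$. We have $\|\tau\|_{L^q}\lesssim qa/n$ and $\big\||\tilde V\xi|\big\|_{L^q}\lesssim\sqrt{q/n}\,\|V\|$. Therefore
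$$\big\||\tilde VP_Xg|\big\|_{L^q}\lesssim\frac qn\big(a|\tilde Ve_j|+\sqrt a\,\|V\|\big).$$
The last two terms of the gradient are treated symmetrically. Applying (F2) and multiplying by $\kappa$ proves (5).

*Step 3: truncating $Z$.* Take $q=K_3\log\vartheta$ and $\lambda=eK_2q^2$. Let $\Phi$ be the Frobenius distance from $Z$ to the box $\{B:|B_{ij}|\le\lambda\sigma_{ij}\}$. By (5),
$$\mathbb E\big[Z_{ij}^2;\ |Z_{ij}|>\lambda\sigma_{ij}\big]\le\lambda^2\sigma_{ij}^2e^{-q}.$$
Also $\sum_{ij}\sigma_{ij}^2\le9\vartheta\|V\|^2$. For a large absolute $K_3$ this gives $\mathbb E\Phi^2\le\vartheta^{-4}\|V\|^2/80^2$.

It follows that $\Phi\le\|V\|/40$ with probability at least $1-1/n$. If $\vartheta\ge n^{1/4}$, use Markov's inequality. Otherwise, $\Phi$ is a $4\vartheta\|V\|$-Lipschitz function of the rotation, and (F2) bounds the failure probability by $e^{-c'\sqrt n}$.

*Step 4: truncating the other terms.* Column $j$ of $P_EV$ lies in $E$ and has norm at most $|Ve_j|$. At most $\delta_0n$ of its entries exceed $|Ve_j|/\sqrt{\delta_0n}$ in absolute value. By flatness, these entries together have norm at most $|Ve_j|/40$. The same argument applies to the rows of $\Pi VP_E$.

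Thus (4) can be written as $V-D=B+R$, with $\|R\|\le\|V\|/10$ and $|B_{ij}|\le\alpha_i+\beta_j$, where
$$\alpha_i=\frac{\lambda\|V\|}{\sqrt{ab}}+\frac{\lambda|\tilde V^Te_i|}{\sqrt a}+\frac{|V^T\Pi e_i|}{\sqrt{\delta_0n}},\qquad 
\beta_j=\frac{\lambda|\tilde Ve_j|}{\sqrt b}+\frac{|Ve_j|}{\sqrt{\delta_0n}}.$$
The vector $\gamma=\alpha+\beta$ and the mean $\bar\gamma$ of its entries satisfy
$$|\gamma|\lesssim\lambda\sqrt{\frac n{ab}}\,\|V\|,\qquad\bar\gamma\le\frac{|\gamma|}{\sqrt n}\lesssim\frac{\lambda\|V\|}{\sqrt{ab}}. \tag{6}$$

*Step 5: the new residual.* The row and column sums of $L$ give
$$\langle B,L\rangle\le2\sum_i\gamma_iw_i=2\bar\gamma w+2\langle\operatorname{diag}(\bar\gamma\mathbf 1-\gamma),L\rangle.$$
Moreover $|\operatorname{tr}R|=|\operatorname{tr}B|\le n\bar\gamma$ and $\langle I,L\rangle=-w$. Set
$$V'=R-\frac{\operatorname{tr}R}nI+2\operatorname{diag}(\bar\gamma\mathbf 1-\gamma).$$
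Then $\operatorname{tr}V'=0$ and $\langle V,L\rangle=\langle B+R,L\rangle\le\langle V',L\rangle+3\bar\gamma w$. By (6) and the hypothesis on $ab$, we have $\|V'\|\le\|R\|+2|\gamma|\le\|V\|/2$ when $K_1$ is large. The bound on $\bar\gamma$ in (6) completes the proof. ∎

### 6.5. Proof of Theorem 3

Put $\theta=n^2/(kp)\ge4$. Below, $L=M-I$ ranges over all solutions of $P_{\mathcal U}LP_{\mathcal X}=0$ with $M$ doubly stochastic. None of the events depends on $L$.

*Splitting the randomness.* Choose orthonormal bases $(u_s)$ of $\mathcal U$ and $(x_s)$ of $\mathcal X$ with $u_s^Tx_t=c_s\delta_{st}$, and rotate them together with the subspaces. Let $\ell$ be the smaller of $\lceil(1-\varepsilon)\min(k,p)\rceil$ and the number of nonzero cosines. Then $\ell=o(n)$ and
$$h':=-\tfrac12\sum_{s\le\ell}\log(1-c_s^2)\ge(1-\varepsilon)h.$$

The *main* vectors are $y_s^\pm=(u_s\pm x_s)/\sqrt{2(1\pm c_s)}$ for $s\le\ell$. The *spare* vectors are the $x_s$ with $s>\ell$ odd and the $u_s$ with $s>\ell$ even. There are at least $\varepsilon k/3$ spare vectors of the first kind and $\varepsilon p/3$ of the second. Together, the main and spare vectors form a uniform orthonormal system in $H$.

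*A first certificate.* Put $\xi_{is}=\sqrt{n-1}\,u_s(i)$ and $\zeta_{js}=\sqrt{n-1}\,x_s(j)$, and define
$$\Lambda_{ij}=h'+\sum_{s\le\ell}\frac{c_s\xi_{is}\zeta_{js}-\frac12c_s^2(\xi_{is}^2+\zeta_{js}^2)}{1-c_s^2}.$$
This matrix is a combination of the matrices $u_sx_s^T$ and of matrices with constant rows or constant columns. Hence $\langle\Lambda,L\rangle=0$. On the diagonal,
$$\Lambda_{ii}-h'=\frac{n-1}2\sum_{s\le\ell}c_s\big(y_s^+(i)^2-y_s^-(i)^2\big), \tag{7}$$
and these numbers sum to zero.

Let $t=(1+3\varepsilon)\log\theta+K_0$, with $K_0\ge4/\varepsilon$ to be chosen, and take $K=2K_0$. The hypothesis on $h$ gives $h'\ge(1+\varepsilon)t$. Let $V_0$ have diagonal entries (7) and off-diagonal entries $(\Lambda_{ij}-t)_+$. It has trace zero and depends only on the main vectors. Since $L_{ij}\ge0$ off the diagonal,
$$0=\langle\Lambda,L\rangle\le tw-h'w+\langle V_0,L\rangle.$$
Consequently
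$$\tfrac12\varepsilon h'w\le\langle V_0,L\rangle. \tag{8}$$

*The size of $V_0$.* By Lemma 2 we may compare with the model in which the numbers $\sqrt{n-1}\,y_s^\pm(i)$ are independent standard Gaussians. In that model (7) has second moment $\sum_{s\le\ell}c_s^2\le2h'$. By Markov's inequality, the diagonal of $V_0$ has squared norm at most $nh'\log n$ w.h.p.

For $i\ne j$ in the Gaussian model, $e^{\Lambda_{ij}}$ is the likelihood ratio of correlated to independent Gaussian vectors, evaluated at independent ones. It has mean one, so $\mathbb P(\Lambda_{ij}>y)\le e^{-y}$. Thus $f_{ij}=(\Lambda_{ij}-t)_+^2$ has Gaussian mean $\mu\le2e^{-t}$ and second moment at most 24.

We claim that in the actual model the average $\bar f$ over all $i\ne j$ is at most $3e^{-(1-\varepsilon)t}$ w.h.p. Passing to subsequences, there are two cases. If $t\to\infty$, use Lemma 2 and Markov's inequality. If $t$ is bounded, fix $Q$ and write $\bar f$ as an average of means over $Q$ disjoint ordered pairs. Lemma 2 with $2Q$ rows gives $\mathbb E|\bar f-\mu|\le(1+o(1))\sqrt{24/Q}$. As $Q$ is arbitrary, $\bar f-\mu\to0$ in probability, and the claim follows.

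Since $(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon$, we conclude that w.h.p.
$$\frac{\|V_0\|}{\sqrt{kp}}\le2\theta^{-\varepsilon/2}e^{-K_0/3}+\frac{\sqrt{h'}}{\log^4n}. \tag{9}$$

*Correcting the certificate.* Put $\varepsilon'=\varepsilon\delta_0/10$ and $T=\lceil\log_2n\rceil$. In round $l=1,\dots,T$, reveal
$$a_l=\lfloor\varepsilon'k/l^2\rfloor\ \text{ new spare vectors of }\mathcal X,\qquad b_l=\lfloor\varepsilon'p/l^2\rfloor\ \text{ new spare vectors of }\mathcal U.$$
There are enough spare vectors, and at most $\delta_0n$ vectors are used in total, including the main ones. By Lemma 1 their span with $\mathbf 1$ is flat w.h.p., and then so is every subspace of it. Since $k,p\ge\log^{10}n$, we have $a_lb_l\gtrsim_\varepsilon kp/l^4\gtrsim n\log^6n$. So the numerical hypothesis of Lemma 3 holds in every round.

In round $l$, condition on all earlier vectors and let $E$ be their span with $\mathbf 1$. The new vectors are uniform in $E^\perp$, and $V_{l-1}$ is fixed. If $E$ is flat, Lemma 3 produces $V_l$, except with probability $1/n$. All rounds therefore succeed w.h.p.

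At the end, $\langle V_T,L\rangle\le2w\|V_T\|\le2w\|V_0\|/n$. Summing the inequalities of Lemma 3 gives
$$\langle V_0,L\rangle\lesssim_\varepsilon w\,\frac{\|V_0\|}{\sqrt{kp}}\sum_{l\ge1}2^{-l}l^2\log^2(\theta l^4)\lesssim w\log^2\theta\,\frac{\|V_0\|}{\sqrt{kp}}.$$
The function $\theta^{-\varepsilon/2}\log^2\theta$ is bounded. So if $K_0$ is large in terms of $\varepsilon$, (9) yields
$$\langle V_0,L\rangle\le\big(1+o(1)\sqrt{h'}\big)w.$$
Since $h'\ge4/\varepsilon$, this contradicts (8) unless $w=0$, that is, unless $M=I$. ∎

### 6.6. Proof of Theorem 2

We may assume $A^TA=I$ and, by monotonicity, $m=\lfloor(2-\varepsilon)(r/k)\log(N/k)\rfloor$. Then $m=o(r)$ and $n\sim N$. With $X,G,\Pi_0,\bar s$ as in Section 6.2, we construct a doubly stochastic $M$ with $MX_c=G_c$.

*The distribution of the data.* Let $\Sigma=A^T\Pi_0A$. The matrix $\Gamma$ obtained by appending the row $\sqrt n\,\bar s$ to $S_1$ is standard Gaussian of size $(m+1)\times r$. By (F1), w.h.p. $\Sigma\preceq(1+o(1))(\Gamma A)^T(\Gamma A)/r$. Since $\Gamma A$ is also standard Gaussian, w.h.p.
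$$\|\Sigma\|_{op}=o(1),\qquad\operatorname{tr}\Sigma\le(2-\varepsilon+o(1))\log(n/k).$$
In particular $\Pi_0A\ne A$. As $S$ is injective, $G\ne X$, so our $M$ will differ from $I$.

Condition on such a $\Gamma$. The centred matrix $(S_2)_c$ is independent of $\Gamma$. In studying $(X_c,G_c)$ we may therefore take the pairs of rows of $(X,G)$ to be independent, with marginals $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma)$.

Because $\log(N/k)\ge\delta\log N$, we can fix $\eta\in(0,1)$ so small that $\Sigma'=(1+\eta)^2\Sigma$ satisfies
$$\tfrac12\operatorname{tr}\Sigma'\le\log(n/k)-3\eta\log n.$$
Let $x_i$ be the rows of $X$ and $g_i$ the rows of $(1+\eta)G$. Since $\|\Sigma'\|^2=o(\log n)$, (F4) shows that w.h.p. every $g=g_i$ satisfies
$$|g|^2\le\operatorname{tr}\Sigma'+o(\log n)\le2\log n. \tag{10}$$

*An approximate solution.* Let $\rho(g,x)$ be the density of $\mathcal N(g,I-\Sigma')$ with respect to $\mathcal N(0,I)$, evaluated at $x$. It has mean one over $x\sim\mathcal N(0,I)$ for fixed $g$, and over $g\sim\mathcal N(0,\Sigma')$ for fixed $x$. Truncate it to
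$$\tilde\rho=\rho\cdot1\{\rho\le n^{1-\eta}/k,\ |x|^2\le2k\}.$$

Fix $g$ satisfying (10), and let $x=g+(I-\Sigma')^{1/2}\zeta$ with $\zeta$ standard Gaussian. Then
$$\log\rho=\tfrac12|g|^2+g^T(I-\Sigma')^{1/2}\zeta-\tfrac12\zeta^T\Sigma'\zeta-\tfrac12\log\det(I-\Sigma').$$
By (F4), the last two terms sum to $o(\log n)$, except with probability $1/n$. The second term exceeds $\eta\log n$ with probability at most $n^{-\eta^2/4}$. Also $|x|^2>2k$ has probability at most $1/n$, as $k\ge\log^2n$. The truncation thus removes mass $O(n^{-\eta^2/4})$. Applying Cauchy–Schwarz in each direction, we obtain, for standard Gaussian $x$,
$$\mathbb E_x\tilde\rho=1-O(n^{-\eta^2/4}),\qquad|\mathbb E_x[\tilde\rho\,x]-g|\lesssim n^{-\eta^2/8}\sqrt{1+|g|^2}=o(1).$$

Set $W_{ij}=\tilde\rho(g_i,x_j)/n$ for $i\ne j$, and $W_{ii}=0$. Given $g_i$, the sums $\sum_jW_{ij}$ and $\sum_jW_{ij}x_j$ have independent terms of size $O(n^{-\eta})$ and total variance $O(n^{-\eta})$. The same holds for $\sum_iW_{ij}$ given $x_j$, and its mean is at most one. By (F5), w.h.p. all these sums are within $n^{-\eta/3}$ of their conditional means.

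Put $\gamma=n^{-\eta^2/8}$. Let $a_i$ and $b_j$ be the amounts by which the row and column sums of $(1-\gamma)W$ fall short of one. Then $a_i=(1+o(1))\gamma$ uniformly, $0\le b_j\le1$, and $\sum_ia_i=\sum_jb_j$. Hence
$$M_1=(1-\gamma)W+\frac{ab^T}{\sum_ia_i}$$
is doubly stochastic. By (F1), its second term contributes at most $2|b|\,\|X\|_{op}/n\lesssim\sqrt\gamma$ to the norm of each row of $M_1X$. So all rows of $M_1X-(1+\eta)G$ have norm $o(1)$. After centring,
$$M_1X_c=(1+\eta)G_c+R,$$
where $R$ is centred and its rows have norm $o(1)$ uniformly.

*Removing the error.* By symmetrization and contraction,
$$\mathbb E\sup_{|z|=1}\Big|\frac1n\sum_i|x_i^Tz|-\sqrt{2/\pi}\Big|\lesssim\sqrt{k/n}.$$
The mean row of $X$ has norm $o(1)$ w.h.p. Hence w.h.p. the convex set $\{X_c^Ty/n:y\in[-1,1]^n\}$ has support function at least $|z|/2$, and so contains the ball of radius $1/2$.

Applying this to each row of $-4R/\eta$, we find $Y\in[-1,1]^{n\times n}$ with $YX_c/n=-4R/\eta$. The matrix $Y'=(I-J/n)Y(I-J/n)$ has entries in $[-4,4]$ and zero row and column sums. Since $X_c$ and $R$ are centred, $Y'X_c=YX_c$. Thus $M_2=(J+Y'/4)/n$ is doubly stochastic and $M_2X_c=-R/\eta$.

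Finally, $M=(M_1+\eta M_2)/(1+\eta)$ is doubly stochastic and satisfies $MX_c=G_c$. By (3) it is a second solution of (1). ∎
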